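# Singular multipliers and fractal active sets for elliptic equations with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $\max\{-\Delta u-f,\,|\nabla u|-g\}=0$ is studied on smooth bounded domains in dimension $d\ge2$, for smooth $f>0$ and positive $g$ with fewer than two derivatives. For a generic $g$ in the little Hölder space of order $\beta\in(0,2)$, the active set is a Lebesgue null set. If the constraint is binding, the multiplier is then a nonzero singular measure and no strong solution exists. The active set of a binding $g\in C^\beta$ has Hausdorff dimension at least $d-1+\beta/2$. This value is attained on the ball for every $\beta$, and it is generic among binding $g$ for $\beta<1$. The standard regularization with parameter $\gamma$ converges uniformly at the rate $\gamma^{-2\beta/(2+\beta)}$, which is optimal in $C^\beta$.

**Mathematics Subject Classification.** 35B65, 35J70, 35R35, 28A78, 65K15.

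**Keywords and phrases.** Gradient constraints, singular multiplier, active set, Hausdorff dimension, regularization.

## 1. Introduction

We ask how much regularity of $g$ is needed in the problem

$$\max\{-\Delta u-f,\ |\nabla u|-g\}=0\quad\text{a.e. in }\Omega,\qquad u=0\quad\text{on }\Gamma=\partial\Omega. \tag{1.1}$$

A *strong solution* is a solution in $W^{2,p}_{\rm loc}(\Omega)\cap C(\overline\Omega)$ for some $p>d$.

Strong solutions were constructed by Evans [5], and the regularity theory was developed further by Wiegner [13] and by Ishii and Koike [9]. These works differentiate $g$ twice. Griesse and Kunisch [7] base a semi-smooth Newton method on the regularization

$$-\Delta u_\gamma+\lambda_\gamma=f\ \text{ in }\Omega,\qquad \lambda_\gamma=\gamma\max\{0,|\nabla u_\gamma|^2-g^2\},\qquad u_\gamma=0\ \text{ on }\Gamma. \tag{1.2}$$

Their assumptions depend on the dimension. For $d=1$, with a piecewise linear penalty, $g\in H^1$ gives a uniform $L^2$ bound on the multipliers and a solution in $H^2$ ([7], Lemma 2.3 and Theorem 2.4). For $d\ge2$ they require $g\in C^2$ ([7], Lemma 3.3).

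We show that this gap cannot be closed. Let $d\ge2$, let $\Omega$ and $f>0$ be smooth, and let $g>0$ and $0<\beta<2$. Let $u$ be the maximal subsolution of (1.1), which for Hölder continuous $g$ is also the limit of $u_\gamma$. Call $g$ *binding* if the unconstrained solution violates the constraint.

1. For a generic binding $g$ in $C^1$, or in any little Hölder space of order below two, the multiplier $f+\Delta u$ is nonzero and purely singular. Hence $u\notin W^{2,1}_{\rm loc}$. This persists for every modulus of continuity of $\nabla g$ weaker than the Lipschitz one (Theorem 3.4). In contrast, $g\in C^{1,1}$ gives a bounded multiplier.
2. For every binding $g\in C^\beta$, the active set has dimension at least $d-1+\beta/2$ (Theorem 2.5). On the ball with $f\equiv1$, equality occurs arbitrarily close to a constant $g$ (Theorem 4.2).
3. For a generic binding $g$ in the little Hölder space, the dimension equals $d-1+\beta/2$ if $\beta<1$ (Theorem 4.4). For all $\beta<2$ it is at most $d-(2-\beta)/20$ (Theorem 3.5). We do not determine its exact generic value for $\beta\ge1$.
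4. For $g\in C^\beta$, the uniform error of (1.2) is $O(\gamma^{-2\beta/(2+\beta)})$, and an example attains this order (Section 5).

The closest earlier work known to us is by Andersson, Shahgholian and Weiss [2]. They treat double obstacle problems whose obstacles solve eikonal equations with $C^\alpha$ coefficients, and they find the optimal class $C^{1,\alpha/2}$. Theorem 2.5 is a counterpart of their estimate for (1.1), with a different proof. Related first order results are in [3, 4], and [4] also discusses continuous solutions of balance laws that are not of bounded variation. For operators with a positive zeroth order coefficient, it is suggested in [8] that Lipschitz dependence of the constraint on $x$ should give $C^{1,\alpha}$ regularity for all $\alpha<1$. For (1.1), Theorem 4.2 excludes every $\alpha>1/2$. Penalization rates for regular data are studied in [10], and [12] surveys the related variational inequalities. We know of no earlier result on the generic singularity of the multiplier or on fractional dimensions of the active set.

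Section 2 contains the a priori estimates. In Section 3 we perturb $g$ by rapid oscillations that are almost constant along the integral curves of $\nabla u$. Such oscillations exist only if $d\ge2$. Section 4 combines classical balayage with an iteration in the spirit of Nash's corrugations [11]. Section 5 returns to (1.2).

**Notation.** We write $C^\beta$ for $C^{0,\beta}(\overline\Omega)$ if $0<\beta\le1$, and for $C^{1,\beta-1}(\overline\Omega)$ if $1<\beta<2$. The little Hölder space $c^\beta$ is the closure of $C^\infty(\overline\Omega)$ in $C^\beta$. Thus $c^1=C^1(\overline\Omega)$. For a Banach space $X\hookrightarrow C(\overline\Omega)$, let $X_+$ be the open set of strictly positive functions. A property is *generic* if it holds on a dense $G_\delta$ subset of $X_+$. Lebesgue measure, Hausdorff content and Hausdorff dimension are denoted by $|\cdot|$, $\mathcal H^s_\infty$ and $\dim$. The value of the positive constant $c$ may vary from line to line.

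## 2. A priori estimates

**Assumption 2.1.** *Throughout, $d\ge2$, $\Omega\subset\mathbb R^d$ is a bounded domain with $C^\infty$ boundary, and $f\in C^\infty(\overline\Omega)$ is strictly positive. A* bound *is a function $g\in C(\overline\Omega)$ with $\min g>0$.*

### 2.1. The maximal subsolution

For a bound $g$ let

$$\mathcal K(g)=\{v\in H_0^1(\Omega):\ -\Delta v\le f\text{ in }\mathcal D'(\Omega),\ \ |\nabla v|\le g\text{ a.e.}\}.$$

This set contains $0$, is equi-Lipschitz, and is closed under maxima and uniform limits. It therefore has a largest element $u(g)$, and $0\le u(g)\le u_{\rm unc}:=(-\Delta)^{-1}f$.

The *multiplier* $\lambda(g)=f+\Delta u(g)$ is a nonnegative measure. It is nonzero exactly when $g$ is binding, that is, when $|\nabla u_{\rm unc}|>g$ somewhere. This is an open condition on $g$.

**Lemma 2.2** (verification). *If $\bar u\in\mathcal K(g)\cap C^1(\Omega)$ and $-\Delta\bar u=f$ in the open set $\{|\nabla\bar u|<g\}$, then $\bar u=u(g)$. In particular, every strong solution equals $u(g)$.*

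*Proof.* Otherwise $t\,u(g)-\bar u$ has a positive maximum for some $t\in(0,1)$, while it vanishes on $\Gamma$. On a large subdomain $\Omega'\subset\subset\Omega$, a fine mollification $z$ of $t\,u(g)$ satisfies $|\nabla z|<g$ and $-\Delta z<f$, and $z-\bar u$ has an interior maximum. At that point $|\nabla\bar u|=|\nabla z|<g$. So $\bar u$ is smooth nearby and $\Delta(z-\bar u)>0$, a contradiction. $\square$

If $g_1\le tg_2$ with $t\ge1$, then $u(g_1)/t\in\mathcal K(g_2)$. This familiar scaling argument (cf. [12]) gives

$$u(g_1)\le t\,u(g_2),\qquad\text{and hence}\qquad \|u(g_1)-u(g_2)\|_{L^\infty}\le c\,\|g_1-g_2\|_{L^\infty}. \tag{2.1}$$

Here and in Section 2.2, $c$ depends only on $\Omega$, $f$ and positive lower and upper bounds for the functions $g$.

### 2.2. Regularization for smooth bounds

For smooth $g$ and $\gamma\ge1$, problem (1.2) has a solution $u_\gamma\in W^{3,p}(\Omega)$ with $0\le u_\gamma\le u_{\rm unc}$ (Appendix A). Since $\partial_nu_\gamma\le0$ on $\Gamma$, we have $\int\lambda_\gamma\le\int f$. Sub- and supersolutions of (1.2) in $W^{2,p}$, $p>d$, obey the comparison principle, because their difference satisfies a linear inequality with bounded drift ([6], Theorem 9.1).

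As in [5], we use Bernstein's identity for $w_\gamma=|\nabla u_\gamma|^2-g^2$:

$$\Delta w_\gamma=2|D^2u_\gamma|^2+2\nabla u_\gamma\cdot\nabla\lambda_\gamma-2\nabla u_\gamma\cdot\nabla f-\Delta(g^2). \tag{2.2}$$

It will be essential that only the square root of $\|g\|_{C^2}$ enters the next estimate.

**Lemma 2.3** (estimate for $\lambda_\gamma$). *Let $g$ be a smooth bound with $\|g\|_{C^2}\le N^2$, $N\ge1$. Then $\|\lambda_\gamma\|_{L^\infty}\le cN$ for all $\gamma\ge cN$.*

*Proof.* Interpolation gives $|\nabla g|\le cN$. The distance $\delta$ to $\Gamma$ is smooth in a collar $\{\delta\le\delta_0\}$. For constants $a,b\ge1$ and $\gamma\ge bN$, set

$$v=(g+\tau)\delta+aN\delta^2,\qquad \tau=bN/\gamma\le1.$$

For large $a$ we have $v\ge u_{\rm unc}$ on $\{\delta=\delta_0\}$, and $\nabla v\cdot\nabla\delta\ge g+\tau+aN\delta$ in the collar. There,

$$\gamma(|\nabla v|^2-g^2)\ge2(\min g)(bN+aN^2\delta),\qquad f+\Delta v\le c\,(aN+N^2\delta),$$

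with $c$ independent of $a$ and $b$. Choosing first $a$ and then $b$ large makes $v$ a supersolution. Thus $0\le u_\gamma\le v$ in the collar. On $\Gamma$ this gives $|\nabla u_\gamma|\le g+\tau$, and so $\lambda_\gamma\le cN$.

Near a positive interior maximum of $\lambda_\gamma$, the function $u_\gamma$ is smooth. At the maximum we have $\nabla\lambda_\gamma=0$, $\Delta w_\gamma\le0$ and $|\nabla u_\gamma|^2\le g^2+\lambda_\gamma$. Then (2.2) yields

$$(\lambda_\gamma-f)^2\le d\,|D^2u_\gamma|^2\le c\,(N^2+\lambda_\gamma^{1/2}),$$

so $\lambda_\gamma\le cN$ there as well. $\square$

**Proposition 2.4** (smooth bounds). *In the setting of Lemma 2.3, $u_\gamma\to u=u(g)$ in $C^1(\overline\Omega)$ and weakly in $W^{2,p}(\Omega)$ for all $p<\infty$. The limit is a strong solution in $C^{1,1}_{\rm loc}(\Omega)$, and*

$$\|\lambda(g)\|_{L^\infty}\le cN,\qquad\|\lambda(g)\|_{L^1}\le\|f\|_{L^1},\qquad 0\le u_\gamma-u\le cN/\gamma\quad(\gamma\ge1). \tag{2.3}$$

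*Any two smooth bounds satisfy*

$$\|\nabla u(g_1)-\nabla u(g_2)\|_{L^2}^2\le c\,\|g_1-g_2\|_{L^\infty}. \tag{2.4}$$

*Proof.* By Lemma 2.3, $u_\gamma$ is bounded in $W^{2,p}$ for large $\gamma$. Every limit point satisfies the hypotheses of Lemma 2.2. This gives the convergence and the estimates for $\lambda(g)$. For the $C^{1,1}$ regularity see Appendix A.

Since $u$ is a subsolution of (1.2), we have $u\le u_\gamma$. For $\gamma\ge cN$ we have $u_\gamma\in\mathcal K(tg)$ with $t=1+cN/\gamma$, so $u_\gamma\le tu$. For smaller $\gamma$, use $u_\gamma\le u_{\rm unc}$.

Finally, the left side of (2.4) equals $\int(u(g_1)-u(g_2))(\lambda(g_2)-\lambda(g_1))$, and (2.1) applies. $\square$

### 2.3. Hölder continuous bounds

**Theorem 2.5** (regularity and lower bound for the dimension). *Let $0<\beta<2$ and $g\in C^\beta_+$. Then $u(g)\in C^{1,\beta/2}_{\rm loc}(\Omega)$, with local estimates that depend on $g$ only through $\min g$ and $\|g\|_{C^\beta}$. The measure $\lambda(g)$ is supported in the* active set

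$$A(g)=\{x\in\Omega:|\nabla u(g)(x)|=g(x)\}.$$

*If $g$ is binding, then $\dim A(g)\ge d-1+\beta/2$.*

*Proof.* First let $g$ be smooth, and write $u=u(g)$, $\lambda=\lambda(g)$, $\theta=\beta/2$ and $G=\max g$. Let $\rho$ be a small positive multiple of $u_{\rm unc}$, so that $\rho,|\nabla\rho|,|\Delta\rho|\le1$. Then $0<\rho\le\operatorname{dist}(\cdot,\Gamma)$ in $\Omega$.

Let $\langle\cdot\rangle$ denote the mean over $y\in B_1(0)$, and set $m(x,r)=\langle u(x+ry)\rangle$. For $r>0$ this function is $C^1$, and it is $C^2$ in $x$. We have

$$m_r=\langle\nabla u(x+ry)\cdot y\rangle=\tfrac r2\,\big\langle(1-|y|^2)\,\Delta u(x+ry)\big\rangle. \tag{2.5}$$

Since $\langle y\rangle=0$, the variance of $\nabla u(x+ry)$ is at least $m_r^2$. Therefore

$$|\nabla_xm|^2+m_r^2\le\langle g^2(x+ry)\rangle\le g^2(x)+Hr^\beta, \tag{2.6}$$

where $H$ is controlled by $\|g\|_{C^\beta}$. We claim that for $M$ large, depending only on $G$, $H$ and $\|f\|_{L^\infty}$,

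$$m(x,r)-u(x)\le\phi(x,r):=Mr^{1+\theta}/\rho(x)\qquad\text{for }0\le r\le\rho(x)/2. \tag{2.7}$$

Suppose not. We have $m-u\le Gr$, and $\phi\ge Mr/2$ when $r=\rho/2$. So for $M\ge2G$ the function $m-u-\phi$ has a positive maximum at some $x\in\Omega$ and $0<r<\rho(x)/2$. At this point

$$m_r\ge Mr^\theta/\rho,\qquad|\nabla u-\nabla_xm|=|\nabla_x\phi|\le Mr^\beta/\rho^2 .$$

For large $M$, (2.6) now gives

$$|\nabla u(x)|^2-g^2(x)\le(H+2GM-M^2)\,r^\beta/\rho^2<0.$$

Hence $u$ is smooth near $x$, with $-\Delta u=f$. From $\Delta_x(m-u-\phi)\le0$ and $\Delta(1/\rho)\le3/\rho^3$ we obtain

$$\langle\lambda(x+ry)\rangle\le\|f\|_{L^\infty}+\tfrac34Mr^{\theta-1}/\rho .$$

But (2.5) gives $\langle\lambda(x+ry)\rangle\ge2m_r/r\ge2Mr^{\theta-1}/\rho$. Since $r^{\theta-1}/\rho\ge1$, this is impossible for $M>\|f\|_{L^\infty}$. Thus (2.7) holds.

Integrating (2.5) gives $m-u\ge c\,r^{2-d}\lambda(B_{r/4}(x))-\|f\|_{L^\infty}r^2$. Consequently, locally uniformly in $x$ and for small $r$,

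$$\lambda(B_r(x))\le c\,r^{d-1+\beta/2}. \tag{2.8}$$

The $C^{1,\beta/2}$ estimate follows from Appendix B.

A general $g$ is a uniform limit of smooth bounds $g_k$ that are bounded in $C^\beta$. By (2.1) and the estimate just proved, $u(g_k)\to u(g)$ in $C^1_{\rm loc}$, and all the estimates pass to the limit. On each compact subset of $\Omega\setminus A(g)$ we have $\lambda(g_k)=0$ for large $k$. So $\lambda(g)$ is supported in $A(g)$. If $\lambda(g)\neq0$, then (2.8) and the mass distribution principle give the bound on the dimension. $\square$

By (2.1) and Theorem 2.5, the map $g\mapsto u(g)$ is continuous from $C^\beta_+$ to $C^1_{\rm loc}(\Omega)$. Hence, for compact $E\subset\Omega$ and open $O\subset\mathbb R^d$,

$$\{g\in C^\beta_+:\ A(g)\cap E\subset O\}\quad\text{is open.} \tag{2.9}$$

## 3. Analysis of generic bounds

### 3.1. A perturbation that shrinks the active set

For $\sigma>0$ let $A^\sigma(g)=\{x\in\Omega: g^2-|\nabla u(g)|^2\le\sigma\}$. This set contains $A(g)$. The first lemma limits its size in regions where $g^2$ is strongly superharmonic.

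**Lemma 3.1** (integral inequality). *Let $g$ be a smooth bound, $u=u(g)$, $\lambda=\lambda(g)$, and let $\Lambda=cN$ be the upper estimate for $\lambda_\gamma$ in Lemma 2.3. Let $0\le\varphi\in C_c^\infty(\Omega)$, and suppose that $-\Delta(g^2)-2\nabla u\cdot\nabla f\ge k>0$ on $\operatorname{supp}\varphi$. Then*

$$k\int_{A^\sigma(g)}\varphi\,dx\le2\sigma\|\Delta\varphi\|_{L^1}+2\int_\Omega\lambda\,(\nabla u\cdot\nabla\varphi+\Lambda\varphi)\,dx. \tag{3.1}$$

*Proof.* Choose a smooth convex $\Theta$ with $\Theta=0$ on $(-\infty,-2\sigma]$ and $\Theta'=1$ on $[-\sigma,\infty)$. Since $\nabla\lambda_\gamma=0$ a.e. on $\{w_\gamma\le0\}$, identity (2.2) implies

$$\Delta\Theta(w_\gamma)\ge2\nabla u_\gamma\cdot\nabla\lambda_\gamma+\Theta'(w_\gamma)\big(-\Delta(g^2)-2\nabla u_\gamma\cdot\nabla f\big).$$

We test with $\varphi$ and use $\Delta u_\gamma\le\Lambda$ for large $\gamma$:

$$\int\varphi\,\Theta'(w_\gamma)\big(-\Delta(g^2)-2\nabla u_\gamma\cdot\nabla f\big)\le\int\Theta(w_\gamma)\Delta\varphi+2\int\lambda_\gamma(\nabla u_\gamma\cdot\nabla\varphi+\Lambda\varphi).$$

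Let $\gamma\to\infty$, using Proposition 2.4. The limit $w=|\nabla u|^2-g^2$ is nonpositive, so $0\le\Theta(w)\le2\sigma$. Moreover $\Theta'(w)\ge0$, and $\Theta'(w)=1$ on $A^\sigma(g)$. $\square$

The next lemma is where $d\ge2$ enters.

**Lemma 3.2** (first integrals). *Let $u$ be $C^{1,1}$ near $x_0$, with $\nabla u(x_0)\neq0$. There are a unit vector $\xi$ and a Lipschitz function $\psi$ near $x_0$ such that $\nabla u\cdot\nabla\psi=0$ and $\xi\cdot\nabla\psi\ge1$ a.e. If $u$ is smooth, so is $\psi$.*

*Proof.* Take orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at $x_0$, with $u_t(x_0)\ne0$. Let $Y(t,y)$ be the value at time $0$ of the solution of $y'=\nabla_yu/u_t$ through $(t,y)$. Then $Y$ is Lipschitz near $x_0$ and constant along solutions. By Gronwall's lemma, $y\mapsto Y(t,y)-y$ has Lipschitz constant at most $1/2$ for small $|t|$. Take $\psi=2Y_1$, and let $\xi$ be the direction of $y_1$. $\square$

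**Proposition 3.3** (perturbation). *Let $g$ be a smooth bound and let $E\subset\Omega$ be compact. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $0<\ell\le\varepsilon^5$, some smooth bound $\tilde g$ satisfies*

$$\|\tilde g-g\|_{L^\infty}\le c\,\varepsilon^{-9}\ell^2,\qquad\|\tilde g\|_{C^2}\le c\,\varepsilon^{-10},\qquad|A^\sigma(\tilde g)\cap E|\le c\,\varepsilon, \tag{3.2}$$

*where $\sigma=\varepsilon^{-6}\ell^2$.*

*Proof.* Constants may depend on $g$ and $E$, but not on $\varepsilon$ or $\ell$. Let $u=u(g)$, $g_0=\min g$ and $E_0=\{x\in E:|\nabla u|\ge g_0/2\}$.

*Construction.* Cover $E_0$ by finitely many closed cubes $Q_i\subset\Omega$ of a grid. We take the grid so fine that Lemma 3.2 provides a pair $(\xi_i,\psi_i^0)$ on a neighborhood of each cube. Let $\psi_i$ be the mollification of $\psi_i^0$ with radius $M\ell$. For a large fixed $M$ we have on $Q_i$

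$$\xi_i\cdot\nabla\psi_i\ge1,\qquad|\nabla\psi_i|\le c,\qquad\ell\,|D^2\psi_i|\le\frac1{2d},\qquad|\nabla u\cdot\nabla\psi_i|\le c\,\ell. \tag{3.3}$$

The last estimate holds because $\nabla u$ is Lipschitz and $\nabla u(x)\cdot\nabla\psi_i^0(x')=(\nabla u(x)-\nabla u(x'))\cdot\nabla\psi_i^0(x')$.

Choose cutoff functions $\chi_i,\zeta_i\in C_c^\infty(\operatorname{int}Q_i)$ with $\chi_i=1$ near $\operatorname{supp}\zeta_i$ and $|Q_i\cap\{\zeta_i<1\}|\le c\varepsilon$. Choose a smooth $1$-periodic function $b$ with $b(t)=0$ for $\operatorname{dist}(t,\mathbb Z)\le\varepsilon$ and $b(t)=1$ for $\operatorname{dist}(t,\mathbb Z)\ge2\varepsilon$. All these functions take values in $[0,1]$, and their derivatives of order $j\le2$ are bounded by $c\varepsilon^{-j}$.

Let $\Phi$ be the $1$-periodic function with $\Phi(0)=0$ for which $\Phi''+1$ is the mollification, with radius $\varepsilon$, of the unit masses at the integers. Then $|\Phi|,|\Phi'|\le1$ and $|\Phi''|\le c/\varepsilon$, and $\Phi''=-1$ on $\operatorname{supp}b$. With $K=\varepsilon^{-9}$, define

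$$W=K\ell^2\sum_i\chi_i\,\Phi(\psi_i/\ell),\qquad\tilde g=\sqrt{g^2+W},\qquad\varphi=\sum_i\zeta_i\,b(\psi_i/\ell).$$

We have $|W|\le K\ell^2\le\varepsilon$, $|\nabla W|^2\le cK^2\ell^2\le cK$ and $|D^2W|\le cK/\varepsilon$. This proves the first two estimates in (3.2). Put $\tilde u=u(\tilde g)$ and $\tilde\lambda=\lambda(\tilde g)$. Lemma 2.3 and Proposition 2.4 give

$$\Lambda\le c\,\varepsilon^{-5},\qquad\|\tilde\lambda\|_{L^1}\le c,\qquad\|\tilde\lambda\|_{L^2}\le c\,\varepsilon^{-5/2},\qquad\|\nabla(\tilde u-u)\|_{L^2}\le c\,\varepsilon^{-9/2}\ell. \tag{3.4}$$

*Application of the integral inequality.* On $Q_i\cap\operatorname{supp}\varphi$,

$$\Delta W=K\big(-|\nabla\psi_i|^2+\ell\,\Phi'(\psi_i/\ell)\,\Delta\psi_i\big)\le-K/2.$$

So for small $\varepsilon$, Lemma 3.1 applies to $\tilde g$ with $k=K/4$. By (3.3),

$$|\nabla\varphi|\le c\,(\varepsilon\ell)^{-1},\qquad|\Delta\varphi|\le c\,(\varepsilon\ell)^{-2},\qquad|\nabla u\cdot\nabla\varphi|\le c\,\varepsilon^{-1}.$$

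Write $\nabla\tilde u=\nabla u+\nabla(\tilde u-u)$ in (3.1) and use (3.4). This gives

$$\frac K4\int_{A^\sigma(\tilde g)}\varphi\,dx\le c\Big(\frac{\sigma}{\varepsilon^2\ell^2}+\frac1\varepsilon+\frac{\varepsilon^{-5/2}\,\varepsilon^{-9/2}\ell}{\varepsilon\ell}+\varepsilon^{-5}\Big)\le c\,\varepsilon^{-8}.$$

Hence $|A^\sigma(\tilde g)\cap\{\varphi=1\}|\le c\varepsilon$.

*The remaining points.* On each segment in $Q_i$ with direction $\xi_i$, the function $\psi_i$ has slope between $1$ and $c$. The part of the segment on which $b(\psi_i/\ell)<1$ is therefore covered by at most $c/\ell$ intervals of length $4\varepsilon\ell$. By Fubini's theorem, $|Q_i\cap\{\varphi<1\}|\le c\varepsilon$.

On $A^\sigma(\tilde g)$ we have $|\nabla\tilde u|^2\ge g^2-\varepsilon-\sigma$, and $\sigma\le\varepsilon^4$. For small $\varepsilon$ this gives $|\nabla(\tilde u-u)|\ge g_0/4$ on $A^\sigma(\tilde g)\cap(E\setminus E_0)$. By (3.4), that set has measure at most $c\varepsilon^{-9}\ell^2\le c\varepsilon$. $\square$

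### 3.2. Generic singularity

Call a Banach space $X$ *admissible* if

- $C^\infty(\overline\Omega)$ is dense in $X$,
- $X$ embeds continuously in $C^\beta$ for some $\beta\in(0,2)$, and
- $C^2(\overline\Omega)$ embeds compactly in $X$.

Examples are $c^\beta$ for $0<\beta<2$ and $W^{1,p}(\Omega)$ for $d<p<\infty$. Another is the closure of $C^\infty(\overline\Omega)$ in $C^{1,\omega}(\overline\Omega)$, for any modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$.

**Theorem 3.4** (generic singularity of the multiplier). *Let Assumption 2.1 hold and let $X$ be admissible. Then $\{g\in X_+:|A(g)|=0\}$ is a dense $G_\delta$ subset of $X_+$. For every binding $g$ in this set, $\lambda(g)$ is a nonzero singular measure, $u(g)\notin W^{2,1}_{\rm loc}(\Omega)$, and (1.1) has no strong solution.*

*Proof.* Let $E_n=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge1/n\}$. By (2.9), the sets $\{g\in X_+:|A(g)\cap E_n|<1/n\}$ are open.

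They are also dense. Given a smooth bound $g$, apply Proposition 3.3 with $E=E_n$. Fix $\varepsilon$ with $c\varepsilon<1/n$, and let $\ell\to0$. The functions $\tilde g$ stay bounded in $C^2$ and converge uniformly to $g$. By compactness they converge in $X$.

Baire's theorem gives the first assertion. The others follow from Theorem 2.5 and Lemma 2.2. $\square$

The compactness assumption cannot be dropped. If $g\in C^{1,1}(\overline\Omega)$, then approximation, (2.1) and (2.3) give $\lambda(g)\in L^\infty(\Omega)$. So $|A(g)|>0$ whenever such a $g$ is binding.

To estimate dimensions we use the sets

$$\mathcal V(s,n)=\{g\in c^\beta_+:\ \mathcal H^s_\infty(A(g)\cap E_n)<1/n\}.$$

They are open by (2.9). If they are dense for all $n$ and all $s\in(s_0,d)$, then Baire's theorem shows that $\dim A(g)\le s_0$ generically.

**Theorem 3.5** (generic upper bound for the dimension). *Let Assumption 2.1 hold and let $0<\beta<2$. A generic $g\in c^\beta_+$ satisfies $\dim A(g)\le d-(2-\beta)/20$.*

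*Proof.* Let $d-(2-\beta)/20<s<d$, and choose $a$ with $2(d-s)<a<(2-\beta)/10$. Apply Proposition 3.3 to a smooth bound $g$, with $E=E_{n+1}$ and $\varepsilon=\ell^a$. This is allowed since $a<1/5$. By interpolation,

$$\|\tilde g-g\|_{C^\beta}\le c\,\varepsilon^{-10}\ell^{2-\beta}\to0\qquad\text{as }\ell\to0.$$

Choose $\theta<1$ with $2(1-\theta)<a$. By (2.3) and the $W^{2,p}$ estimates, $\tilde g^2-|\nabla u(\tilde g)|^2$ has $C^\theta$ norm at most $c\varepsilon^{-5}$. Within distance $\ell^2$ of $A(\tilde g)\cap E_n$, this function is therefore at most $c\varepsilon^{-5}\ell^{2\theta}$, which is less than $\sigma$ for small $\ell$.

By (3.2), the $\ell^2$-neighborhood of $A(\tilde g)\cap E_n$ has measure at most $c\varepsilon$. A maximal $2\ell^2$-separated subset of $A(\tilde g)\cap E_n$ thus has at most $c\varepsilon\ell^{-2d}$ points. Hence

$$\mathcal H^s_\infty(A(\tilde g)\cap E_n)\le c\,\ell^{\,a-2(d-s)}\to0,$$

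and $\mathcal V(s,n)$ is dense. $\square$

## 4. Active sets of minimal dimension

We now modify $u$ and then read off $g$. The basic step sweeps the multiplier onto thin walls tangent to $\nabla u$.

**Lemma 4.1** (sweeping). *Let $U\subset\Omega$ be open, let $u\in C^\infty(U)$ have no critical points, and let $0\le\mu\in C_c^\infty(U)$. Let $0<\beta<2$, $s>d-1+\beta/2$ and $\varepsilon>0$. Then there is $v\in C_c^\infty(U)$ with*

$$\mu+\Delta v\ge0,\qquad\mathcal H^s_\infty\big(\operatorname{supp}(\mu+\Delta v)\big)<\varepsilon,\qquad\|v\|_{W^{1,\infty}}+\big\||\nabla(u+v)|-|\nabla u|\big\|_{C^\beta}<\varepsilon .$$

*The last difference is extended by zero outside $U$.*

*Proof.* Cover $\operatorname{supp}\mu$ by finitely many closed grid cubes $Q_i\subset U$, each with a smooth first integral from Lemma 3.2 on a neighborhood. Since $s>d-1$, the faces of the cubes have neighborhoods of arbitrarily small content. So we can choose $\chi_i\in C_c^\infty(\operatorname{int}Q_i)$ with $0\le\chi_i\le1$ such that the support of $(1-\sum\chi_i)\mu$ has content less than $\varepsilon/2$.

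Put $\mu_i=\chi_i\mu$. We construct one function $v_i$ for each cube and set $v=\sum v_i$. Constants are independent of the small parameters $0<w\le\ell$.

*Balayage.* Fix $i$ and let $(\xi,\psi)$ belong to $Q_i$. Put

$$V=\{x\in\operatorname{int}Q_i:\psi(x)\notin\ell\mathbb Z\},\qquad q=\ell^2P(\psi/\ell),\qquad a=\mu_i/|\nabla\psi|^2,$$

where $P$ is the $1$-periodic extension of $t(1-t)/2$ from $[0,1]$. In $V$ we have

$$-\Delta q=|\nabla\psi|^2+O(\ell)\ge\tfrac12,\qquad\Delta(aq)=-\mu_i+R,\qquad|R|\le c\,\ell.$$

Let $z\in H_0^1(V)$ solve $-\Delta z=R$. The maximum principle gives $|z|\le c\ell q\le c\ell^3$. Let $\delta$ be the distance to a face of $Q_i$. Comparison with $c\ell\delta(2\ell-\delta)$ in $V\cap\{\delta<\ell\}$ also gives $|z|\le c\ell^2\delta$. Since $|\nabla q|\le c\ell$, these estimates combine to

$$|z|\le c\,\ell^2\operatorname{dist}(\cdot,\partial V).$$

This distance is at most $\ell$, because $\xi\cdot\nabla\psi\ge1$. The interior gradient estimate now yields $|\nabla z|\le c\ell^2$ in $V$.

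Let $\omega=aq+z$ in $V$ and $\omega=0$ elsewhere. Then $\omega$ is Lipschitz on $\mathbb R^d$, it solves $-\Delta\omega=\mu_i$ in $V$, and $0\le\omega\le c\ell^2$. Since $\nabla u\cdot\nabla q=0$,

$$|\nabla\omega|\le c\,\ell,\qquad|\nabla u\cdot\nabla\omega|\le c\,\ell^2\quad\text{a.e.} \tag{4.1}$$

For $t>0$, the function $(\omega-t)_+$ has compact support in $V$, and Kato's inequality gives $\Delta(\omega-t)_+\ge-\mu_i$. Letting $t\to0$ shows that $\nu=\mu_i+\Delta\omega$ is a nonnegative measure. It is supported in $Q_i\setminus V$.

*Smoothing.* Let $\eta_w\ge0$ be a radial mollifier of radius $w$, and let $F$ be the fundamental solution, $\Delta F=\delta_0$. By the mean value property, $k=F*\eta_w-F$ is supported in $\overline{B_w(0)}$. Scaling gives $\|k\|_{L^1}\le cw^2$. For small $w$, set

$$v_i=\omega*\eta_w+k*\mu_i\in C_c^\infty(U).$$

Since $\Delta k=\eta_w-\delta_0$, we obtain $\mu_i+\Delta v_i=\nu*\eta_w\ge0$.

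The set $Q_i\setminus V$ consists of $\partial Q_i$ and at most $c/\ell$ level sets of $\psi$. These level sets are uniformly Lipschitz graphs in the direction $\xi$. Therefore

$$\mathcal H^s_\infty\big(\operatorname{supp}(\mu_i+\Delta v_i)\big)\le c\,\ell^{-1}w^{s-d+1}. \tag{4.2}$$

*Change of the gradient.* For $j=0,1,2$ we claim that

$$|D^j\nabla v_i|\le c\,\ell w^{-j},\qquad|D^j(\nabla u\cdot\nabla v_i)|\le c\,\ell^2w^{-j}.$$

The term $k*\mu_i$ is $O(w^2)$ together with each of its derivatives. For $\omega*\eta_w$, the first estimate follows from (4.1). For the second, write

$$\nabla u(x)\cdot\nabla(\omega*\eta_w)(x)=\int\big[\nabla u(x)\cdot\nabla\omega(x')\big]\,\eta_w(x-x')\,dx'.$$

For $|x-x'|\le w$ the bracket is $O(\ell^2)$ by (4.1). Its derivatives in $x$ are $O(\ell)$, and $\ell\le\ell^2/w$. This proves the claim.

It follows that the derivatives of order $j\le2$ of $|\nabla(u+v)|^2-|\nabla u|^2$ are bounded by $c\ell^2w^{-j}$. The same holds for $|\nabla(u+v)|-|\nabla u|$, since $|\nabla u|$ is bounded below near the cubes. By interpolation,

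$$\big\||\nabla(u+v)|-|\nabla u|\big\|_{C^\beta}\le c\,\ell^2w^{-\beta}. \tag{4.3}$$

Take $\ell=w^\kappa$ with $\beta/2<\kappa<\min\{1,s-d+1\}$. As $w\to0$, the right sides of (4.2) and (4.3) tend to zero, and so does $\|v\|_{W^{1,\infty}}\le c\ell$. $\square$

We apply the lemma to the radial problem. For $d=2$ and $g_0=0.3$, this is Example 4.3 of [7].

**Theorem 4.2** (sharpness of Theorem 2.5). *Let $\Omega$ be the unit ball in $\mathbb R^d$, $d\ge2$, and let $f\equiv1$, $0<g_0<1/d$ and $0<\beta<2$. Every neighborhood of the constant $g_0$ in $c^\beta$ contains a binding bound $g$ with*

$$\dim A(g)=d-1+\beta/2.$$

*For this $g$, we have $u(g)\notin C^{1,\theta}_{\rm loc}(\Omega)$ whenever $\beta/2<\theta\le1$.*

*Proof.* Let $u_0$ be the radial function with $u_0'(r)=-\min\{r/d,g_0\}$ and $u_0(1)=0$. Let $U=\{dg_0<|x|<1\}$. Then $\lambda_0=1+\Delta u_0$ is smooth and positive in $U$, and it vanishes in the inner ball.

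Fix $s_k\downarrow d-1+\beta/2$ and a small $\varepsilon_0<g_0/2$. Starting from $O_0=\mathbb R^d$, we construct $u_k\in u_0+C_c^\infty(U)$ and open sets $O_k$ such that $\lambda_k=1+\Delta u_k\ge0$ and

$$\operatorname{supp}\lambda_k\subset O_k,\qquad\overline{O_k}\subset O_{k-1},\qquad\mathcal H^{s_k}_\infty(O_k)<1/k.$$

Here supports are taken in $\overline\Omega$.

Given $u_{k-1}$, choose $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$, equal to one outside a thin neighborhood of $\partial U$. We can arrange that the support of $(1-\zeta)\lambda_{k-1}$ has $s_k$-content less than $1/(2k)$. Apply Lemma 4.1 to $u_{k-1}$ on $U\cap O_{k-1}$, with

$$\mu=\zeta\lambda_{k-1},\qquad s=s_k,\qquad\varepsilon=2^{-k}\varepsilon_0,$$

and set $u_k=u_{k-1}+v$. Then $\lambda_k=(1-\zeta)\lambda_{k-1}+(\mu+\Delta v)\ge0$. Its support is a compact subset of $O_{k-1}$ of content less than $1/k$, so $O_k$ exists. Also $|\nabla u_k-\nabla u_0|<\varepsilon_0$, so $u_k$ has no critical point in $U$.

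Let $g_k=|\nabla u_k|$ in $U$ and $g_k=g_0$ elsewhere. These functions are smooth and converge in $c^\beta$ to some $g_*$ with $\|g_*-g_0\|_{C^\beta}\le\varepsilon_0$. The $u_k$ converge in $C^1(\overline\Omega)$ to some $u$. We have $|\nabla u|=g_*$ on $\overline U$ and $|\nabla u|<g_*$ elsewhere. The measure $1+\Delta u\ge0$ is supported in the compact set

$$S=\overline U\cap\bigcap_k\overline{O_k},\qquad\text{and}\qquad\dim S\le d-1+\beta/2.$$

Let $g=g_*+e$, where $e\ge0$ is a small smooth function with zero set $S$. Lemma 2.2 gives $u=u(g)$, so $A(g)=S\cap\Omega$. The bound $g$ is binding because it is close to $g_0$. Theorem 2.5 now gives equality for the dimension.

If $u$ were in $C^{1,\theta}_{\rm loc}$, testing with cutoff functions would give $\lambda(g)(B_r)\le cr^{d-1+\theta}$ locally. This would force $\dim A(g)\ge d-1+\theta$. $\square$

**Remark 4.3** (elasto-plastic torsion). The same $u$ minimizes $\int_\Omega(\frac12|\nabla v|^2-v)$ over all $v\in H^1_0(\Omega)$ with $|\nabla v|\le g_*$. Indeed, from each point of $U$ an integral curve of $-\nabla u/|\nabla u|$ runs outward to $\Gamma$. Along it $u$ decreases at the rate $g_*$, and any competitor $v$ decreases at most at that rate. So $v\le u$ on $\overline U$, and

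$$\int_\Omega\nabla u\cdot\nabla(v-u)-\int_\Omega(v-u)=\int_\Omega(u-v)\,d\lambda(g)\ge0.$$

Thus $W^{2,1}_{\rm loc}$ regularity also fails for the torsion problem with a yield limit in $C^\beta$, for every $\beta<2$.

**Theorem 4.4** (generic dimension for $\beta<1$). *Let Assumption 2.1 hold and let $0<\beta<1$. A generic $g\in c^\beta_+$ satisfies $\dim A(g)\le d-1+\beta/2$, with equality if $g$ is binding.*

*Proof.* By Theorem 2.5, it suffices to show that $\mathcal V(s,n)$ is dense for $s>d-1+\beta/2$. Let $g$ be a smooth bound, $u=u(g)$ and $h=g-|\nabla u|$. Fix $\theta\in(\beta,1)$. Then $h\in C^\theta\subset c^\beta$.

For small $t>0$, the open set $U=\{x\in\Omega:h<t\}$ contains $A(g)$, and $|\nabla u|\ge\frac12\min g$ on $U$. Approximate $\lambda(g)$ in $L^p$, with $p$ large, by some $0\le\mu\in C_c^\infty(U)$. Then $u_1=(-\Delta)^{-1}(f-\mu)$ is smooth and close to $u$ in $C^{1,\theta}(\overline\Omega)$. In particular, it has no critical point in $U$.

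Apply Lemma 4.1 to $u_1$ and $\mu$, with $\varepsilon<1/n$. Put $S=\operatorname{supp}(\mu+\Delta v)\subset U$ and

$$\tilde g=|\nabla(u_1+v)|+(h-t)_++e,$$

where $e\ge0$ is a small smooth function with zero set $S$. The function $|\nabla u_1|+(h-t)_+$ stays bounded in $C^\theta$ and is uniformly close to $g$. By interpolation and Lemma 4.1, $\tilde g\in c^\beta$ can therefore be made arbitrarily close to $g$. Lemma 2.2 gives $u(\tilde g)=u_1+v$. Hence $A(\tilde g)=S$, and $\tilde g\in\mathcal V(s,n)$. $\square$

## 5. Consequences for the regularization

**Theorem 5.1** (convergence as $\gamma\to\infty$). *Let Assumption 2.1 hold, and let $0<\beta<2$, $g\in C^\beta_+$ and $d<p<\infty$. For $\gamma\ge1$, problem (1.2) has a unique solution in $W^{2,p}(\Omega)$, and*

$$0\le u_\gamma-u(g)\le c\,\gamma^{-2\beta/(2+\beta)},$$

*with $c$ independent of $\gamma$.*

*Proof.* Uniqueness follows by comparison. If $g_1\le tg_2$ with $t\ge1$, then $u_\gamma(g_1)/t$ is a subsolution of (1.2) for $g_2$. So (2.1) also holds for $u_\gamma$, uniformly in $\gamma$.

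For existence we use an interpolation argument as in [1]. Take smooth $g_k\to g$ uniformly. The solutions $z_k=u_\gamma(g_k)$ form a Cauchy sequence in $L^\infty$. For $z=z_k-z_m$, the equation and the inequality $\|\nabla z\|_{L^{2p}}^2\le c\|z\|_{L^\infty}\|z\|_{W^{2,p}}$ give

$$\|z\|_{W^{2,p}}\le c_{m,\gamma}+c\,\gamma\,\|z\|_{L^\infty}\|z\|_{W^{2,p}}.$$

Fixing a large $m$ shows that $(z_k)$ is bounded in $W^{2,p}$. Its limit solves (1.2) and is at least $u(g)$.

Mollifying an extension of $g$ with a radial kernel gives smooth bounds $g_r$ with $\|g-g_r\|_{L^\infty}\le cr^\beta$ and $\|g_r\|_{C^2}\le cr^{\beta-2}$. By (2.1) and (2.3),

$$u_\gamma-u(g)\le c\,\big(r^\beta+r^{\beta/2-1}/\gamma\big).$$

Now choose $r=\gamma^{-2/(2+\beta)}$. $\square$

**Corollary 5.2** (blow-up of the multipliers). *Let $g$ be a binding bound in the generic set of Theorem 3.4. Then $|\{\lambda_\gamma>0\}|\to0$ as $\gamma\to\infty$. Moreover $\|\lambda_\gamma\|_{L^p(\Omega')}\to\infty$ for every $p>1$ and every open $\Omega'\subset\Omega$ with $\lambda(g)(\Omega')>0$.*

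*Proof.* As in (2.4), we have $\|\nabla(u_\gamma-u(g))\|_{L^2}^2\le2\|f\|_{L^1}\|u_\gamma-u(g)\|_{L^\infty}$ for smooth bounds. By approximation this holds for $g$ as well. Since $|\nabla u(g)|<g$ a.e., Theorem 5.1 gives the first assertion. Also $\lambda_\gamma\to\lambda(g)$ in distributions, so $\liminf\int_{\Omega'}\lambda_\gamma>0$. Hölder's inequality gives the second assertion. $\square$

**Example 5.3** (the rate is optimal). Let $\Omega$ be the unit ball and $0<\beta<2$. Write $y=x_d$ and set

$$g=(1+|y|^\beta)^{1/2}\in C^\beta_+.$$

Choose a smooth $\rho$ with $|\nabla\rho|\le1$ and $\rho=1-|x|$ for $|x|\ge1/4$. Let $f\equiv1+\|\Delta\rho\|_{L^\infty}$ and $x_0=(\frac12,0,\dots,0)$. We claim that

$$u_\gamma(x_0)-u(g)(x_0)\ge c\,\gamma^{-2\beta/(2+\beta)}\qquad\text{for all }\gamma\ge1.$$

Put $r=\gamma^{-2/(2+\beta)}$ and $\Phi(y)=(y^2+r^2)^{(2+\beta)/4}-r^{1+\beta/2}$. Then

$$0\le\Phi\le|y|^{1+\beta/2},\qquad|\Phi'|\le2|y|^{\beta/2},\qquad\Phi''\ge0.$$

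Moreover $\Phi''\ge c\,r^{\beta/2-1}=c\,\gamma r^\beta$ for $|y|\le r$. Take $\zeta\in C_c^\infty(\{1/4<|x|<1\})$ with $0\le\zeta\le1$ and $\zeta(x_0)=1$. For $0<\kappa<1$ set

$$v=\rho+\kappa\,\zeta^2\,\Phi(y)+\kappa^2r^\beta\zeta^3 .$$

Since $|\partial_y\rho|\le4|y|$ on $\operatorname{supp}\zeta$, we obtain

$$|\nabla v|^2-g^2\le(c\kappa-1)|y|^\beta+c\,\kappa^2r^\beta\zeta^2,\qquad f+\Delta v\ge1-c\kappa+\kappa\,\zeta^2\Phi''.$$

Fix $\kappa$ small, independently of $\gamma$. Then the penalty term for $v$ vanishes where $|y|>r$, and it is at most $\kappa\zeta^2\Phi''$ where $|y|\le r$. So $v$ is a subsolution of (1.2), and $u_\gamma(x_0)\ge\frac12+\kappa^2r^\beta$. On the other hand, $g=1$ on the radial segment from $x_0$ to $\Gamma$, so $u(g)(x_0)\le\frac12$. This proves the claim.

## 6. Conclusion and outlook

For $d\ge2$, smooth $\Omega$ and $f>0$, and positive $g$, the class $C^{1,1}$ is the exact threshold in the Hölder scale for (1.1) to have a strong solution for every $g$. Below it, the multiplier of a binding constraint is generically singular. The one-dimensional multiplier estimate of [7] therefore has no analogue in any $L^p$ with $p>1$.

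The generic dimension of the active set remains open for $1\le\beta<2$. We have shown that it lies between $d-(2-\beta)/2$ and $d-(2-\beta)/20$, and we expect the lower value to be the correct one. It would also be useful to know how the concentration in Corollary 5.2 affects the choice of mesh size for a given $\gamma$.

## Appendix

**A – Results for smooth data.** *Let Assumption 2.1 hold and let $g\in C^\infty(\overline\Omega)$ be strictly positive.*

1. *For $\gamma\ge1$, problem (1.2) has a solution that lies in $W^{3,p}(\Omega)$ for all $p<\infty$ and satisfies $0\le u_\gamma\le(-\Delta)^{-1}f$* ([7], Proposition 3.2 and Lemma 3.3).
2. *The strong solution of (1.1) belongs to $C^{1,1}_{\rm loc}(\Omega)$* ([13]; see also [5, 9]).

**B – Morrey estimate.** *Let $0<\theta<1$, and let $u$ be bounded in an open set $D$. Suppose that $\Delta u$ is a measure with $|\Delta u|(B_r)\le Lr^{d-1+\theta}$ for all balls $B_r\subset D$. Then $u\in C^{1,\theta}_{\rm loc}(D)$, with local norms at most $c\,(L+\|u\|_{L^\infty})$.*

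This standard fact follows by writing $u$ locally as a Newton potential plus a harmonic function. The difference of the gradients of the kernel at two points is then summed over dyadic annuli.
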